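# Numerical Degree of Volterra Convolutions and Optimal Sparsity of Convolution Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Volterra convolution of polynomials of degrees $M$ and $N$ has degree $M+N+1$. We show that the threshold for approximating it lies at $\sqrt{M^2+N^2}$. An explicit exponent gives the worst-case error at every degree, up to a factor polynomial in $M+N$. The same exponent bounds the entries of the Legendre convolution matrices and of the banded part of the Chebyshev ones, and random kernels attain it off the diagonal. Let $N\ge 2M+2$ and let the entrywise tolerance be $e^{-L}$, with $30\log(M+N+2)\le L\le M$. Then, in the worst case, on the order of
$$M^2\log\frac NM+\frac{NL}{\log(e+NL/M^2)}$$
entries must be kept. We construct the matrices with this many exact arithmetic operations, storing the dense Chebyshev rows in factored form. Existing constructions take $\mathcal O(MN)$ operations.

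**Key words.** Volterra convolution, convolution matrices, Legendre polynomials, Chebyshev polynomials, Bessel polynomials, lower bounds

**AMS subject classifications.** 44A35, 41A10, 33C45, 65R10, 65Q30

## 1. Introduction

Volterra convolutions model memory in renewal theory, population dynamics and many other fields. Spectral methods replace them by matrices acting on orthogonal polynomial coefficients [5, 6, 13]. The cost of such a method depends on how many entries of these matrices have to be formed.

For functions $f$ and $g$ on $[-1,1]$, we translate the convolution back to the same interval and write
$$(f*g)(y)=\int_{-1}^y f(y-1-t)\,g(t)\,dt,\qquad y\in[-1,1].$$
Let $\Pi_n$ be the space of complex polynomials of degree at most $n$. For $f\in\Pi_M$, the *convolution matrix* $R$ represents the map $g\mapsto f*g$ from $\Pi_N$ to $\Pi_{M+N+1}$ in the Legendre basis $\{P_n\}$ or the Chebyshev basis $\{T_n\}$. Indices start from $0$, norms are taken on $[-1,1]$, and throughout
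$$Z=M+N+2 .$$

Hale and Townsend [6] found a recurrence for the Legendre matrix, which has bandwidth $M+1$. Xu and Loureiro [13] extended the construction to the Jacobi family at a cost of $\mathcal O(MN)$. Their Chebyshev matrix has the same band and $M+1$ dense rows on top. They also observed that, for random kernels, some entries are too small to be represented in floating point arithmetic. In [9] they gave hypergeometric formulas for the entries and suggested that asymptotics would show which ones can be dropped. The methods for general Volterra kernels in [4] and [1] likewise use a bandwidth equal to about the degree of the kernel. We know of no earlier work that locates the negligible entries.

In this article we locate them, with matching upper and lower bounds. The answer has a simple heuristic explanation. A polynomial of degree $n$ resolves a frequency $\omega\gg n$ only within a distance $n^2/(2\omega^2)$ of an endpoint. Convolution preserves frequencies and adds distances from the left endpoint, so the *squares* of the degrees should add.

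We prove this in Theorem 4.1. For the matrices, it replaces the band $|k-n|\le M+1$ by the hyperbolic region $|k^2-n^2|\le M^2$ and a transition layer around it (Theorem 5.1). The band therefore narrows like $M^2/n$ until the layer dominates. In the range of tolerances given in the abstract, Theorem 6.2 determines the order of the number of significant entries and attains it by an algorithm. For instance, when $N=M^2$ is large and the tolerance is $Z^{-30}$, the cost falls from order $M^3$ to order $M^2\log M$, and no explicit sparse construction can do better in the worst case.

Our main tool is a three-term recurrence for the linearization coefficients of Bessel polynomials. It is a confluent form of the recurrence of Hylleraas [7] for Jacobi polynomials, which Gasper [3] used to determine signs by induction. We derive the form we need directly and use a similar induction to determine sizes.

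Section 2 derives this recurrence, and Section 3 estimates its solution. Section 4 treats the numerical degree and Section 5 the matrix entries. Section 6 gives the construction and shows that it is optimal. We end with a few remarks.

## 2. Recurrence for the coefficients of a single convolution

Let $Jg=1*g$ be integration from $-1$. Then $(2n+1)JP_n=P_{n+1}-P_{n-1}$ for $n\ge0$, with $P_{-1}=-1$. Hence $P_n=q_n(J)1$, where
$$q_{-1}=-1,\qquad q_0=1,\qquad q_{n+1}(t)=(2n+1)\,t\,q_n(t)+q_{n-1}(t).\tag{2.1}$$

**Lemma 2.1.** *Let $\mathcal Dp=t^2p'+(2t-2)p$ and $\lambda_n=n(n+1)$. For $n\ge0$,*
$$\mathcal Dq_n'=\lambda_nq_n,\qquad t^2q_n'=(nt+1)q_n+q_{n-1}.$$

*Proof.* By (2.1), $q_n(t)=(-1)^ny_n(-t)$, where $y_n$ is the Bessel polynomial. The identities are its differential equation and derivative formula [8]. ∎

Fix $m,n\ge0$ and write
$$P_m*P_n=\sum_{k=0}^{m+n+1}r_k^{m,n}P_k,\qquad q_mq_n=\sum_{k=0}^{m+n}(2k+1)\gamma_kq_k,\qquad u_k=(-1)^{m+n-k}\gamma_k .$$
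Coefficients outside these ranges are zero. Since $J^i1*J^j1=J^{i+j+1}1$, we have $P_m*P_n=Jq_m(J)q_n(J)1$. Therefore
$$r_k^{m,n}=\gamma_{k-1}-\gamma_{k+1}=(-1)^{m+n+1-k}(u_{k-1}-u_{k+1}),\qquad k\ge1.\tag{2.2}$$
For $a,b>0$, define
$$\rho=\sqrt{a^2+b^2},\qquad S=a+b,$$
$$H(x)=4a^2b^2-(x^2-\rho^2)^2=\big(x^2-(a-b)^2\big)(S^2-x^2),\qquad h(x)=\frac{H(x)}x .$$
By Heron's formula, $H(x)$ is 16 times the squared area of the triangle with sides $a,b,x$.

**Theorem 2.2** (Recurrence of the coefficients). *With $a=m+\frac12$ and $b=n+\frac12$,*
$$h(k+1)u_{k+1}+h(k)u_{k-1}=(2k+1)\big(h(k)-h(k+1)\big)u_k,\qquad k\ge1.\tag{2.3}$$

*Proof.* Put $s=\lambda_m+\lambda_n$ and $\delta=\lambda_m-\lambda_n$, so that
$$h(x)=-x^3+(2s+1)x-\delta^2/x.\tag{2.4}$$
Let $p=q_mq_n$, $G=2t^2q_m'q_n'$ and $Y=q_m'q_n-q_mq_n'$. The product rule and Lemma 2.1 give
$$G=\mathcal Dp'-sp,\qquad \mathcal DY=\delta p,\qquad(\mathcal D-2)G=t^2(sp'-\delta Y).$$
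The operator $\mathcal D$ sends the basis $\{q_j'\}_{j\ge1}$ to $\{\lambda_jq_j\}_{j\ge1}$. So the second identity implies
$$\delta\gamma_0=0,\qquad Y=\delta\sum_{j\ge1}(2j+1)\gamma_jq_j'/\lambda_j .$$
The third identity now reads
$$\sum_{j\ge0}(2j+1)\gamma_j\Big[(\lambda_j-s)(\mathcal D-2)q_j-\Big(s-\frac{\delta^2}{\lambda_j}\Big)t^2q_j'\Big]=0,\tag{2.5}$$
where the term containing $\delta^2$ is absent for $j=0$. By Lemma 2.1 and (2.1),
$$(2j+1)t^2q_j'=jq_{j+1}+(2j+1)q_j+(j+1)q_{j-1},$$
$$(2j+1)(\mathcal D-2)q_j=(j+2)q_{j+1}-3(2j+1)q_j+(j-1)q_{j-1}.$$
In the coefficient of $q_k$ in (2.5), the multipliers of $\gamma_{k-1}$, $\gamma_k$ and $\gamma_{k+1}$ are therefore
$$\begin{aligned}(k+1)(\lambda_{k-1}-s)-(k-1)s+\delta^2/k&=-h(k),\\(2k+1)(2s-3\lambda_k+\delta^2/\lambda_k)&=(2k+1)\big(h(k+1)-h(k)\big),\\k(\lambda_{k+1}-s)-(k+2)s+\delta^2/(k+1)&=-h(k+1).\end{aligned}$$
For $k=1$ we have used $\delta\gamma_0=0$. Passing from $\gamma_k$ to $u_k$ gives (2.3). ∎

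**Example 1:** For $m=n=2$, expanding $q_2^2$ gives $(u_0,\dots,u_4)=(\frac15,-\frac15,\frac17,\frac3{35},\frac1{105})$. These values satisfy (2.3) with $(h(1),\dots,h(5))=(24,42,48,36,0)$.

## 3. Bounding the convolution coefficients

Set $\kappa(x)=0$ for $x\le\rho$. For $\rho<x<S$, define $\kappa(x)>0$ by
$$\cosh\kappa(x)=-\frac{xh'(x)}{h(x)}=1+\frac{4x^2(x^2-\rho^2)}{H(x)}.\tag{3.1}$$
The function $\kappa$ is nondecreasing. The factored form of $H$ shows that
$$\cosh\kappa(x)\le1+\frac{2x^2}{S^2-x^2}\le\frac S{S-x},\qquad 0\le x<S.\tag{3.2}$$
Our exponent is
$$\Phi(a,b,c)=\int_{-\infty}^c\kappa(x)\,dx\quad(c\le S),\qquad\Phi_{m,n}(c)=\Phi(m+\tfrac12,n+\tfrac12,c).$$
It is symmetric in $a$ and $b$. For a triangle with sides $a,b,c$, it is positive exactly when the angle opposite $c$ is obtuse.

**Lemma 3.1** (Closed form of $\Phi$). *For $\rho<c<S$, put*
$$A=c^2+b^2-a^2,\quad B=c^2+a^2-b^2,\quad C=c^2-a^2-b^2,\quad\tau=\sqrt{8ABC}/H(c).$$
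*Then*
$$\Phi(a,b,c)=c\operatorname{arcsinh}(c\tau)-a\operatorname{arcsinh}(a\tau)-b\operatorname{arcsinh}(b\tau).\tag{3.3}$$
*Moreover, $\Phi$ is nonincreasing in $a$ and $b$, and*
$$\Phi(a,b,S)=S\log S-a\log a-b\log b,\tag{3.4}$$
$$\Phi(a,b,c)\le\Phi(a+1,b,c)+\log(2c+2),\qquad0\le c\le S-1.\tag{3.5}$$

*Proof.* Write $H=H(c)=AB-C(A+B)$. Using $B-C=2a^2$, $A-C=2b^2$ and $A+B=2c^2$, one checks by squaring that $\sqrt{1+x^2\tau^2}-1$ takes the values
$$\frac{2BC}H,\qquad\frac{2AC}H,\qquad\frac{2(A+B)C}H\qquad\text{at }x=a,\ b,\ c.$$
The third value is the sum of the first two. It also equals $\cosh\kappa(c)-1$, so $\kappa(c)=\operatorname{arcsinh}(c\tau)$.

Let $\phi(x,\tau)=x\operatorname{arcsinh}(x\tau)-(\sqrt{1+x^2\tau^2}-1)/\tau$. Then
$$\phi_x=\operatorname{arcsinh}(x\tau),\qquad\phi_\tau=(\sqrt{1+x^2\tau^2}-1)/\tau^2 .$$
Thus the right-hand side of (3.3) equals $\phi(c,\tau)-\phi(a,\tau)-\phi(b,\tau)$, and this expression is stationary in $\tau$. Its total derivatives in $c$, $a$ and $b$ are $\kappa(c)$, $-\operatorname{arcsinh}(a\tau)$ and $-\operatorname{arcsinh}(b\tau)$. It tends to zero as $c\to\rho$. This proves (3.3) and the monotonicity.

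As $c\to S$, $\tau$ grows like $1/(S-c)$, which gives (3.4). Finally, when $c\le S-1$, (3.2) yields $|\partial_a\Phi|\le\kappa(c)\le\log(2c+2)$, and (3.5) follows. ∎

**Lemma 3.2** (Growth of $\Phi$). *Let $a\le b$ and $L>0$, and put $z=a^2b^2/\rho^3$ and $\Lambda=L/\log(e+L/z)$.*

1. *For $0<d<S-\rho$, we have $\sinh^2(\kappa(\rho+d)/2)=\theta d/z$ with $\theta\ge1$. If $d\le a/4$, then $\theta\le2$ and $\theta=1+\mathcal O(d/a)$.*
2. *If $\Phi(a,b,\rho+d)\le L$ with $d\ge0$, then $d\le4(z+\Lambda)$ and $d=\mathcal O(z^{1/3}L^{2/3}+L)$.*
3. *If $L\le2a$, then $\rho+\Lambda/8<S$ and $\Phi(a,b,\rho+\Lambda/8)\le L/8$.*

*Proof.* Note that $\sqrt2a\le\rho\le\sqrt2b$ and $S-\rho=2ab/(S+\rho)>a/2$. With $x=\rho+d$, (3.1) gives
$$\theta=\frac{x^2(x+\rho)}{2\rho^3}\Big[1-\Big(\frac{d(x+\rho)}{2ab}\Big)^2\Big]^{-1}.$$
Both factors are at least 1. For $d\le a/4$ they are $1+\mathcal O(d/a)$, and at most $1.51$ and $1.18$ respectively. This proves part 1.

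Integrating over the upper half of $[\rho,\rho+d]$, we obtain
$$\Phi(a,b,\rho+d)\ge d\operatorname{arcsinh}\sqrt{d/(2z)}\ge\tfrac d2\log(1+2d/z).$$
The first inequality gives the $\mathcal O$-bound in part 2. If $d>4(z+\Lambda)$, then $1+2d/z\ge\sqrt{e+L/z}$ because $\log y\le\sqrt y$. The second inequality then gives $\Phi>L$.

For part 3, take $d=\Lambda/8\le a/4$. Then $\Phi\le d\,\kappa(\rho+d)\le d\log(2+8d/z)\le L/8$. ∎

We can now determine the coefficients up to polynomial factors.

**Theorem 3.3** (Size of the coefficients). *Let $a=m+\frac12$ and $b=n+\frac12$. Then*
$$|r_k^{m,n}|\le\frac{S+1}{\sqrt{ab}}\,e^{-\Phi_{m,n}(k-1)},\qquad0\le k\le S,\tag{3.6}$$
$$(-1)^{S-k}r_k^{m,n}\ge\frac1{4S^3}\,e^{-\Phi_{m,n}(k-1)},\qquad\rho<k\le S.\tag{3.7}$$

*Proof.* We drop the indices $m,n$. Since $\rho^2=\lambda_m+\lambda_n+\frac12$, the number $\rho$ is not an integer. The leading coefficient of $q_j$ is $(2j-1)!!$, so
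$$u_S=0,\qquad u_{S-1}=\frac{(2m-1)!!\,(2n-1)!!}{(2m+2n+1)!!}=\frac{\Gamma(a)\Gamma(b)}{2\sqrt\pi\,\Gamma(S+\frac12)}>0 .$$

We first show by downward induction that
$$u_{k-1}\ge e^{\kappa(k)}u_k>0,\qquad\rho<k\le S-1.\tag{3.8}$$
At step $k$ we know that $u_k>0$ and $0\le u_{k+1}\le e^{-\kappa(k)}u_k$. By (2.4), $h$ is concave on $(0,\infty)$, so
$$h(k)-h(k+1)\ge-h'(k)=h(k)\cosh\kappa(k)/k .$$
Also $0\le h(k+1)<h(k)$. Hence (2.3) gives
$$u_{k-1}\ge\big(2\cosh\kappa(k)-e^{-\kappa(k)}\big)u_k=e^{\kappa(k)}u_k .$$

Since $\kappa(k)\ge\Phi(k)-\Phi(k-1)$, the sequence $u_je^{\Phi(j)}$ is nonincreasing for $\lfloor\rho\rfloor\le j\le S-1$. It remains to estimate its two ends.

For the left end, Cauchy–Schwarz gives $\|P_m*P_n\|_\infty\le\|P_m\|_2\|P_n\|_2=(ab)^{-1/2}$. Therefore
$$\sum_k|r_k|\le\|P_m*P_n\|_2\Big(\sum_{k=0}^S(k+\tfrac12)\Big)^{1/2}\le\frac{S+1}{\sqrt{ab}}.$$
This proves (3.6) for $k<\rho$. By (2.2), $\gamma_j=r_{j+1}+r_{j+3}+\cdots$, so the same quantity bounds $u_{\lfloor\rho\rfloor}$. For $k>\rho$ we have $|r_k|\le u_{k-1}\le u_{\lfloor\rho\rfloor}e^{-\Phi(k-1)}$, which completes (3.6).

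For the right end we use
$$\Gamma(x)\ge\sqrt{2\pi}\,x^{x-1/2}e^{-x},\qquad\Gamma(x+\tfrac12)\le\sqrt{2\pi}\,x^xe^{-x}.$$
These follow from the duplication formula and the fact that the remainder in Stirling's formula for $\log\Gamma$ is positive and decreasing. With (3.4), they give $u_{S-1}\ge e^{-\Phi(S)}/\sqrt{2ab}$. By (3.2), $\Phi(S)-\Phi(S-1)\le\log(2eS)$. Since $\sqrt{2ab}\le S/\sqrt2$, it follows that
$$u_je^{\Phi(j)}\ge\frac1{4S^2},\qquad\lfloor\rho\rfloor\le j\le S-1 .$$

This proves (3.7) for $k=S$. For $\rho<k<S$, we have $k^2-\rho^2\ge\frac12$ and $H(k)\le\rho^4<k^4$. Then (3.1) gives $\sinh(\kappa(k)/2)\ge1/k$, so $e^{\kappa(k)}\ge1+1/k$. By (3.8),
$$u_{k-1}-u_{k+1}\ge\big(1-e^{-\kappa(k)}\big)u_{k-1}\ge u_{k-1}/S,$$
and (2.2) gives (3.7). ∎

## 4. Numerical degree of a convolution

The worst-case error at degree $K$ is
$$E_K(M,N)=\max\Big\{\min_{p\in\Pi_K}\|f*g-p\|_\infty:\ f\in\Pi_M,\ g\in\Pi_N,\ \|f\|_2=\|g\|_2=1\Big\}.$$
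It does not depend on a choice of basis.

**Theorem 4.1** (Pythagorean law). *For all $M,N\ge0$ and $0\le K\le M+N$,*
$$\frac1{14Z^3}\,e^{-\Phi_{M,N}(K)}\le E_K(M,N)\le\frac{Z^3}2\,e^{-\Phi_{M,N}(K)}.$$

*Proof.* Expand $f$ and $g$ in the orthonormal polynomials $\widehat P_j=(j+\frac12)^{1/2}P_j$. The product of the $\ell^1$-norms of the two coefficient vectors is at most $\sqrt{(M+1)(N+1)}\le Z/2$. Let $m\le M$, $n\le N$ and $k>K$. By (3.6) and the monotonicity of $\Phi$, the coefficient of $P_k$ in $\widehat P_m*\widehat P_n$ has modulus at most $Ze^{-\Phi_{M,N}(K)}$. Truncation at degree $K$ discards fewer than $Z$ terms, and $\|P_k\|_\infty=1$. This gives the upper bound.

For the lower bound, take $f=\widehat P_M$ and $g=\widehat P_N$, so that $a=M+\frac12$ and $b=N+\frac12$. Let $k=\max(K+1,\lceil\rho\rceil)$. Then $\Phi_{M,N}(k-1)=\Phi_{M,N}(K)$. For $p\in\Pi_K$, orthogonality gives
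$$\sqrt{ab}\,|r_k^{M,N}|\le\sqrt{2k+1}\,\|f*g-p\|_\infty .$$
Now apply (3.7) and $ab\ge(2S-1)/4\ge(2k+1)/12$. ∎

The width of the transition follows, with its constant.

**Corollary 4.2.** *Let $K_L$ be the least $K$ with $E_K(M,N)\le e^{-L}$. If $M\le N$, $N\to\infty$, $L/\log N\to\infty$ and $LN/M^2\to0$, then*
$$K_L=\sqrt{M^2+N^2}+(1+o(1))\frac{(3MNL/4)^{2/3}}{\sqrt{M^2+N^2}}.$$

*Proof.* Theorem 4.1 gives $\log E_K=-\Phi_{M,N}(K)+o(L)$. Since $z\le a$, Lemma 3.2(1) shows that $\Phi_{M,N}(\rho+d)\sim\frac43d^{3/2}z^{-1/2}$ when $d=o(z)$. The right-hand side equals $L$ at $d=(3L/4)^{2/3}z^{1/3}$. Under our hypotheses, this value is $o(z)$ and tends to infinity. Finally, $\rho=\sqrt{M^2+N^2}+\mathcal O(1)$. ∎

The lower bound in Theorem 4.1 tends to zero as $Z$ grows. The following construction shows that the threshold is also sharp at a small fixed tolerance.

**Proposition 4.3.** *Fix $a,b,c>0$, and let $M=\lfloor as\rfloor$, $N=\lfloor bs\rfloor$ and $K=\lfloor cs\rfloor$ with $s\to\infty$. If $c^2>a^2+b^2$, then $E_K(M,N)\to0$ exponentially fast. If $c^2<a^2+b^2$, then $\liminf E_K(M,N)>0$.*

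*Proof.* The first claim follows from Theorem 4.1 and Lemma 3.2(1), since $E_K=0$ for $K>M+N$.

For the second, put $d_1=a^2/(2\Omega^2)$, $d_2=b^2/(2\Omega^2)$ and $d=d_1+d_2$. Fix $\Omega$ so large that $d<1$ and $\Omega^2d(2-d)>c^2$. Choose smooth nonnegative functions $\chi_i\ne0$ with compact support in $(-1,-1+d_i)$, close to the right end. Let $\chi_3=\chi_1*\chi_2$. The function $\Omega\sqrt{1-x^2}$ is then below $a$ on $\operatorname{supp}\chi_1$, below $b$ on $\operatorname{supp}\chi_2$, and above $c$ on $\operatorname{supp}\chi_3$.

The functions $F_j=\chi_je^{i\Omega s(x+1)}$ satisfy $F_1*F_2=F_3$. Up to bounded factors, the $k$-th Chebyshev coefficient of $F_j$ is the sum of the two integrals
$$\int_0^\pi\chi_j(\cos\vartheta)\,e^{i(\Omega s\cos\vartheta\pm k\vartheta)}\,d\vartheta .$$
Consider $k>M$ for $F_1$, $k>N$ for $F_2$, and $k\le K$ for $F_3$. In each case the derivative of the phase has modulus at least a constant times $k+s$ on the support. Two integrations by parts bound the coefficient by $\mathcal O((k+s)^{-2})$.

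Hence the Chebyshev truncations $f\in\Pi_M$ of $F_1$ and $g\in\Pi_N$ of $F_2$ are bounded, and $f*g=F_3+\mathcal O(1/s)$ uniformly. By Parseval's identity, the distance from $F_3$ to $\Pi_K$ in the Chebyshev-weighted $L^2$-norm tends to the norm of $\chi_3$, which is positive. ∎

**Example 2:** Take $M=1000$ and $N=5000$, the sizes in [13, Example 3]. Then $\rho\approx5099.61$ and $z\approx188.73$. Integrating the bound in Lemma 3.2(1) gives
$$\Phi_{M,N}(\rho+d)\ge(2d+z)\operatorname{arcsinh}\sqrt{d/z}-\sqrt{d(d+z)}.$$
Thus $\Phi_{M,N}(5177)>63$, and Theorem 4.1 yields
$$E_{5177}<10^{-16},\qquad E_{5099}>3\times10^{-13}.$$
The exact degree is $6001$, but at this accuracy the last $824$ Legendre coefficients can always be dropped.

## 5. Entries of the convolution matrices

From now on $1\le M\le N$, and $R$ is either the Legendre or the Chebyshev matrix of $f\in\Pi_M$.

### 5.1. The banded part

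Call a position $(k,n)$ of $R$ a *band position* if $|k-n|\le M+1$. In the Chebyshev case we also require $k,n\ge M+1$. We use the symmetries [6, (4.8)] and [13, §3]:
$$R_{k,n}=(-1)^{k+n}R_{n,k}\times\begin{cases}\dfrac{2k+1}{2n+1}&\text{(Legendre, }0\le k,n\le N),\\[2mm] n/k&\text{(Chebyshev, }M+1\le k,n\le N).\end{cases}\tag{5.1}$$
At a band position with $k<n$, the last factor lies in $[1/(2Z),1]$ for Legendre and in $[1,2]$ for Chebyshev.

Every nonzero Legendre entry is at a band position. The remaining nonzero Chebyshev entries lie in the first $M+1$ rows or columns. For a band position, put
$$\Psi_{k,n}=\Phi_{M,\min(k,n)}\big(\max(k,n)-1\big).$$
In particular, $\Psi_{k,n}=0$ when $|k^2-n^2|\le M^2$.

**Theorem 5.1** (Size of the entries). *For every $f\in\Pi_M$ and every band position,*
$$|R_{k,n}|\le Z^4e^{-\Psi_{k,n}}\|f\|_2.\tag{5.2}$$
*Suppose the coefficients of $f$ in the basis at hand are independent and uniform on $[-1,1]$. Then, with probability at least $1-1/Z$,*
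$$|R_{k,n}|\ge Z^{-14}e^{-\Psi_{k,n}}\|f\|_2\quad\text{at all band positions with }k\ne n.\tag{5.3}$$

Inequality (3.7) covers only obtuse triples. To reach the other positions, we lower the degree of the kernel.

**Lemma 5.2.** *If $0\le n<k\le M+n+1$, there is an integer $m$ with $k-n-1\le m\le M$ such that $k^2>(m+\frac12)^2+(n+\frac12)^2$ and*
$$|r_k^{m,n}|\ge\frac{e^{-\Phi_{M,n}(k-1)}}{8(M+n+1)^4}.$$

*Proof.* Take the largest $m\le M$ with $k^2>(m+\frac12)^2+(n+\frac12)^2$. It exists because $m=0$ qualifies. If $m=M$, apply (3.7).

Otherwise $k^2<(m+\frac32)^2+(n+\frac12)^2$. Hence $k\le m+n+1$ and $\Phi_{m+1,n}(k-1)=0$. By (3.5), $\Phi_{m,n}(k-1)\le\log2k$, and (3.7) again gives the claim. ∎

*Proof of Theorem 5.1.* Suppose $k\ge\max(n,1)$. The $k$-th coefficient of a function is at most $\max(2,\sqrt{2k+1})$ times its uniform distance from $\Pi_{k-1}$. Both $P_n$ and $T_n$ have $L^2$-norm at most $\sqrt2$. Since $Z\ge4$, Theorem 4.1 gives (5.2) with $Z^4/2$ in place of $Z^4$. The case $k<n$ follows from (5.1), and $|R_{0,0}|\le\sqrt2\|f\|_2$.

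For (5.3), we claim that at each band position with $k\ne n$, some basis polynomial of degree at most $M$, taken as the kernel, gives
$$|R_{k,n}|\ge e^{-\Psi_{k,n}}/(24Z^7).\tag{5.4}$$
In the Legendre case this follows from Lemma 5.2 and (5.1).

In the Chebyshev case, (5.1) lets us assume $k>n\ge M+1$. Apply Lemma 5.2 with $(M+1,n-1)$ in place of $(M,n)$. It gives an $m$ with $1\le m\le M+1$. By (3.5) and monotonicity, $\Phi_{M+1,n-1}(k-1)\le\Psi_{k,n}+\log2k$. Hence
$$|r_k^{m,n-1}|\ge e^{-\Psi_{k,n}}/(16Z^5).$$
Differentiating $P_m*T_n$ in two ways gives
$$P_m'*T_n+P_m(-1)T_n=P_m*T_n'+T_n(-1)P_m .$$
As $k>\max(m,n)$, the polynomials $P_m'*T_n$ and $P_m*T_n'$ have the same coefficient of $T_k$.

We use two classical connection formulas [2, (18.18.16), (18.5.11)].

- The polynomial $T_n'=nU_{n-1}$ is a nonnegative combination of $P_{n-1},P_{n-3},\dots$. The coefficient of $P_{n-1}$ is at least $n$.
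- The polynomial $P_j$ is a nonnegative combination of $T_j,T_{j-2},\dots$. The coefficient of $T_j$ is at least $1/(j+1)$.

So the coefficient of $T_k$ in $P_m*T_n'$ is a nonnegative combination of the numbers $r_j^{m,i}$ with $i=n-1,n-3,\dots$ and $j=k,k+2,\dots$. By (3.7), all the nonzero ones have the sign $(-1)^{m+n-k}$. There is no cancellation, and the kernel $P_m'$ gives
$$|R_{k,n}|\ge\frac n{k+1}|r_k^{m,n-1}|\ge\frac{e^{-\Psi_{k,n}}}{48Z^5}.$$
The Chebyshev coefficients of $P_m'\in\Pi_M$ are nonnegative and sum to $P_m'(1)\le Z^2/2$. This proves (5.4).

Now let $f$ be random. The entry $R_{k,n}$ is linear in the coefficients of $f$. Condition on all of them except the one singled out by (5.4). We find that $|R_{k,n}|<e^{-\Psi_{k,n}}/(24Z^{10})$ with probability at most $Z^{-3}$. There are at most $Z^2$ positions. Since $\|f\|_2\le\sqrt2(M+1)\le Z$ and $24\le Z^3$, (5.3) follows. ∎

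**Example 3:** For the sizes in Example 2, the factor $e^{-\Psi_{k,n}}$ falls from $1$ near the diagonal to about $10^{-1170}$ at $(k,n)=(6001,5000)$. This accounts for the underflow reported in [13].

### 5.2. The top rows in Chebyshev space

The dense rows need not be small, but beyond column $2M+1$ they have low numerical rank. Let $[T_k]p$ denote the coefficient of $T_k$ in $p$.

**Theorem 5.3** (Expansion of the top rows). *In the Chebyshev case, for $k\le M$ and $n\ge2M+2$,*
$$R_{k,n}=(-1)^{n+1}\sum_{j=0}^M\frac{(2j+1)!!}{\prod_{i=1}^{j+1}(n^2-i^2)}\,[T_k]f^{(j)}.\tag{5.5}$$
*The $j$-th term has modulus at most $(M/n)^j\|f\|_2$.*

*Proof.* Put $t_{n,0}=T_n$. For $n\ge j+2$, define
$$t_{n,j+1}=\frac{t_{n+1,j}}{2(n+1)}-\frac{t_{n-1,j}}{2(n-1)}.$$
Induction on $j$ shows that $t_{n,j+1}'=t_{n,j}$, that $t_{n,j}$ involves only $T_{n-j},\dots,T_{n+j}$, and that
$$t_{n,j}(-1)=(-1)^n(2j-1)!!\Big/\prod_{i=1}^j(n^2-i^2).$$
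Repeated integration by parts gives
$$f*T_n=\sum_{j=0}^M\Big(f^{(j)}(-1)\,t_{n,j+1}-t_{n,j+1}(-1)\,f^{(j)}\Big).$$
The polynomials $t_{n,j+1}$ here contain no $T_k$ with $k\le M$. This proves (5.5).

V. Markov's inequality [11] gives $\|f^{(j)}\|_\infty\le M^{2j}\|f\|_\infty/(2j-1)!!$. The Legendre expansion of $f$ gives $\|f\|_\infty\le(M+1)\|f\|_2/\sqrt2$. Also $|[T_k]p|\le2\|p\|_\infty$ and $n^2-i^2\ge3n^2/4$. So the $j$-th term is at most
$$\frac{8(2j+1)(M+1)}{3\sqrt2\,n^2}\Big(\frac{4M^2}{3n^2}\Big)^j\|f\|_2\le\Big(\frac Mn\Big)^j\|f\|_2 .\qquad∎$$

## 6. Constructing the truncated convolution matrices

To profit from Theorem 5.1, we must compute the significant entries without computing the others. Set
$$w_k=k+\tfrac12,\quad v_{k,n}=R_{k,n}/w_k\quad\text{(Legendre)},$$
$$w_k=k,\quad v_{k,n}=R_{k,n}/n\quad\text{(Chebyshev)}.$$
For $k>n\ge2M+1$, the recurrences of [6, Theorem 4.1] and [13, §3] both become
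$$v_{k,n+1}=v_{k,n-1}+\frac{w_n}{w_k}\,(v_{k-1,n}-v_{k+1,n}).\tag{6.1}$$
This is a leapfrog scheme. We show that it is stable on a truncated band by the classical energy method [10], with a correction at the diagonal.

**Lemma 6.1** (Stability on a truncated band). *Let $n_0\ge2M+1$, and let $K_n$ be nondecreasing integers with $n\le K_n\le n+M+1$. Suppose that $\xi_{k,n}$, defined for $k\ge n\ge n_0$, vanishes when $k>K_n$ or $n=n_0$. Suppose also that it satisfies (6.1) for $n>n_0$ and $n<k\le K_{n+1}$. Then*
$$\sum_k|\xi_{k,n}|^2\le2n\sum_k|\xi_{k,n_0+1}|^2,\qquad n>n_0 .$$

*Proof.* We may assume that $\xi$ is real. Put $\alpha_n=\xi_{n,n}$, $\beta_n=\xi_{n+1,n}$, and
$$X_n=\sum_{k\ge n}w_k\xi_{k,n}^2,\qquad Q_n=\sum_{k>n}\xi_{k,n+1}(\xi_{k-1,n}-\xi_{k+1,n}),$$
$$\mathcal E_n=\frac{X_{n+1}+X_n}{w_n}-Q_n-\frac{\alpha_n^2+\beta_n^2}2 .$$
Applying $|xy|\le(x^2+y^2)/2$ to each product gives
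$$Q_n+\frac{\alpha_n^2+\beta_n^2}2\le\sum_{k>n}\xi_{k,n+1}^2+\sum_{k\ge n}\xi_{k,n}^2 .$$
Since $w_k-w_n=k-n$, it follows that
$$\mathcal E_n\ge w_n^{-1}\sum_k\xi_{k,n+1}^2.\tag{6.2}$$

Let $n>n_0$, and multiply (6.1) by $(w_k/w_n)(\xi_{k,n+1}+\xi_{k,n-1})$. The resulting identity also holds for $k>K_{n+1}$, where the multiplier vanishes. Summing over $k>n$ gives
$$\frac{X_{n+1}-X_{n-1}+w_{n-1}\alpha_{n-1}^2+w_n\beta_{n-1}^2}{w_n}=Q_n-Q_{n-1}+\alpha_n\alpha_{n-1}+\beta_n\beta_{n-1}.$$
Consequently,
$$\mathcal E_n-\mathcal E_{n-1}=-\frac{(\alpha_n-\alpha_{n-1})^2+(\beta_n-\beta_{n-1})^2}2-\frac{X_n+X_{n-1}-w_{n-1}\alpha_{n-1}^2}{w_nw_{n-1}}\le0 .$$
Finally, $\mathcal E_{n_0}=X_{n_0+1}/w_{n_0}\le2\sum_k\xi_{k,n_0+1}^2$, because $K_{n_0+1}\le2n_0$. The claim follows from (6.2). ∎

For a tolerance $e^{-L}$, let $K_n$ be the largest $k\le n+M+1$ with $\Phi_{M,n}(k-1)\le2L$. By Lemma 3.1, $K_n$ is nondecreasing. A single scan therefore finds all the $K_n$ with $\mathcal O(N)$ evaluations of (3.3).

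---

**Algorithm 1.** Construction of the truncated convolution matrix

1. Construct columns $0,\dots,2M+1$ in full, by [6] or [13].
2. For $n=2M+1,\dots,N-1$, compute $v_{k,n+1}$ for $n<k\le K_{n+1}$ by (6.1). Read $v_{i,j}$ as zero whenever $i>K_j$.
3. Rescale, and fill the band positions above the diagonal in columns $n\ge2M+2$ by (5.1), copying only the stored entries.
4. In the Chebyshev case, represent the top $M+1$ entries of each column $n\ge2M+2$ by the terms of (5.5) with $j<p_n=\lceil(L+1)/\log(n/M)\rceil$. Store only the coefficients of the $f^{(j)}$ and their scalar multipliers.

---

We count arithmetic operations and evaluations of elementary functions, all taken to be exact.

**Theorem 6.2** (Optimal sparsity). *Let $N\ge2M+2$ and $30\log Z\le L\le M$, and put*
$$W=M^2\log\frac NM+\frac{NL}{\log(e+NL/M^2)}.$$
*The following hold in both bases, with absolute constants.*

1. *For every $f\in\Pi_M$, Algorithm 1 uses $\mathcal O(W)$ operations and storage. Its entrywise error is at most $e^{-L}\|f\|_2$.*
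2. *For the random kernel of Theorem 5.1, with probability at least $1-1/Z$, at least $cW$ entries at band positions exceed $e^{-L}\|f\|_2$ in modulus, where $c>0$. Every matrix as accurate as in part 1 is nonzero at all these positions.*
3. *If also $N/M\to\infty$ and $NL=o(M^2\log(N/M))$, then on the same event the number of such entries is $(1+o(1))M^2\log(N/M)$.*

*Proof.* Normalize $\|f\|_2=1$.

*Accuracy.* By (5.2), every entry read as zero in step 2 has modulus at most $Z^4e^{-2L}$. Consider the error in $v_{k,n}$ for $n\le k\le K_n$, extended by zero for $k>K_n$. It vanishes in columns $2M$ and $2M+1$. In each later column it satisfies (6.1) with a forcing term whose components are at most $3Z^4e^{-2L}$.

Apply Lemma 6.1 to each of these forcing columns and add the results. The error in $v$ is at most
$$N\sqrt{2N}\cdot3\sqrt Z\,Z^4e^{-2L}\le5Z^6e^{-2L}.$$
Rescaling and reflection multiply it by at most $2Z$, and $10Z^7e^{-2L}\le e^{-L}$. The discarded band entries are below $e^{-L}$ by (5.2). By Theorem 5.3, step 4 commits an error of at most $2(M/n)^{p_n}<e^{-L}$.

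*Cost.* For $n>M$, let $\rho_n$, $z_n$ and $\Lambda_n$ be the quantities in Lemma 3.2 for $a=M+\frac12$ and $b=n+\frac12$. Put $\ell_n=L/\log(e+nL/M^2)$, which is at least 1. Writing $\asymp$ for equality up to absolute factors, we have
$$\rho_n-n-\tfrac12=\frac{a^2}{\rho_n+b}\asymp z_n\asymp\frac{M^2}n,\qquad\Lambda_n\asymp\ell_n.\tag{6.3}$$
The sequence $\ell_n$ decreases. On the other hand, $\sqrt n\,\ell_n$ increases, because $(e+t)\log(e+t)\ge2t$ for $t\ge0$. Hence $\ell_N\le\ell_n\le\sqrt{N/n}\,\ell_N$, and
$$\sum_{n=M+1}^N\Big(\frac{M^2}n+\ell_n\Big)\asymp W.\tag{6.4}$$

Lemma 3.2(2), applied with $2L$, gives $K_n-n=\mathcal O(M^2/n+\ell_n)$. So steps 2 and 3 cost $\mathcal O(W)$, while step 1 costs $\mathcal O(M^2)$. In step 4, the conditions $L\le M$ and $n\ge2M$ imply $\log(e+nL/M^2)\le3\log(n/M)$, so $p_n=\mathcal O(\ell_n)$. The $\mathcal O(L)$ derivatives of $f$ cost $\mathcal O(LM)=\mathcal O(M^2)$. This proves part 1.

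*Lower bound.* Assume (5.3). Let $M<n\le N$ and $n<k\le\rho_n+\Lambda_n/8+1$. By Lemma 3.2(3), $(k,n)$ is a band position with $\Psi_{k,n}\le L/8$. Hence
$$|R_{k,n}|\ge Z^{-14}e^{-L/8}>e^{-L}.$$
Column $n$ has at least $\rho_n-n+\Lambda_n/8$ such entries. Part 2 follows from (6.3) and (6.4).

*Leading constant.* For $M<n\le N$, the number of entries exceeding $e^{-L}$ below the diagonal in column $n$ lies between $\rho_n-n$ and $K_n-n$. By (6.3) and Lemma 3.2(2), it equals
$$\frac{M^2}{2n}+\mathcal O\Big(\frac{M^4}{n^3}+z_n^{1/3}L^{2/3}+L\Big).$$
The same count holds to the right of the diagonal in row $n$ when $M<n\le N-M-1$. The remaining band positions number $\mathcal O(M^2+N)$. Hölder's inequality gives
$$\sum_nz_n^{1/3}L^{2/3}\le\Big(\sum_nz_n\Big)^{1/3}(NL)^{2/3}=o\Big(M^2\log\frac NM\Big).$$
Summing over $n$ proves part 3. ∎

For tolerances above $Z^{-30}$, part 1 can be applied with $L=30\log Z$, provided this does not exceed $M$. We do not claim optimality in that range, and we have not tried to minimize the constant 30.

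## 7. Closing remarks

The narrowing band also lowers the cost of the direct solution of convolution integral equations. In the Legendre basis, Givens rotations applied to $I-R$ with its full band take $\mathcal O(M^2N)$ operations. Under the hypotheses of Theorem 6.2, column $n$ of the truncated matrix costs $\mathcal O((M^2/(n+M)+L)^2)$, for a total of $\mathcal O(M^3+NL^2)$.

The lower bound in Theorem 6.2 concerns explicitly stored entries. It does not restrict methods that apply the operator without forming them, such as the Fourier extension algorithm of [12]. Lemma 6.1 controls arbitrary perturbations made in step 2, but we have not carried out a rounding error analysis of the whole algorithm.

Theorem 4.1 is independent of the basis, so the same threshold for the degree applies to Gegenbauer and Jacobi series. Our lower bounds for individual entries rely on sign patterns, and we have proved them only in the Legendre and Chebyshev cases.
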